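# Exact Adaptive Minimax Boundary for Testing Independence with Hölder Dependence and Arbitrary Bounded Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We test the mutual independence of the coordinates of a random vector in $[0,1]^d$, $d\ge2$, against $L_2$-alternatives. The difference between the density and the product of its marginals lies in a Hölder ball. Its exponent $\beta\in[\beta_*,\beta^*]$ and its radius are unknown and range over compact subsets of $(0,\infty)$. The marginals are unknown and need no smoothness, but their product is bounded by a known constant $Q$. The error probabilities $\alpha_n,\gamma_n$ have a sum bounded away from one. If $\log(1/\alpha_n\gamma_n)=o(n^{d/(2\beta^*+d)})$, we find the adaptive separation radius up to a factor $1+o(1)$, with constants given by an extremal problem. One test, depending only on $n$, $d$, $\alpha_n$ and $Q$, attains it. If $n^{d/(2\beta_*+d)}\ll\log(1/\alpha_n\gamma_n)\ll n$, the exact radius is $(\sqrt{2\log(1/\alpha_n)}+\sqrt{2\log(1/\gamma_n)})\sqrt{Q/n}$.

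**Keywords:** independence testing, adaptive minimax testing, exact separation constant, Hölder class, small error probabilities.

**Mathematics Subject Classification:** 62G10, 62G20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $I=[0,1]^d$, $d\ge2$, and let $f_0$ be the product of the marginal densities of $f$. We test
$$H_0:\ f=f_0\qquad\text{against}\qquad H_n:\ \|f-f_0\|\ge\rho_n,$$
where $\|\cdot\|$ is the norm of $L_2(I)$. We seek the smallest $\rho_n$ compatible with errors $\alpha_n$ and $\gamma_n$ of the first and second kind when the smoothness is unknown.

The minimax study of this problem goes back to Ingster [10, 11] and Ermakov [7]. Yodé [19] obtained the adaptive rate
$$\big(n^{-1}\sqrt{\log(1/\alpha_n)+\log\log n}\big)^{2\beta/(4\beta+d)}$$
for Hölder densities. His result needs $d>2$, $\beta>d/4$ and $\alpha_n^{-1}=O(n^\tau/\log n)$ with $\tau<1$, and its upper and lower constants differ. Later work on kernel and permutation tests [2, 3, 15, 17] gives rates over Sobolev and Hölder classes, without exact constants. Optimal orders for small errors are studied in [5, 14].

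The exact $L_2$ results known to us concern classes defined through coefficients, such as ellipsoids. See Ermakov [6], and, for adaptation and small errors in white noise, Ingster and Suslina [12], Ji and Nussbaum [13] and Ermakov [8]. For Hölder balls, Lepski and Tsybakov [16] found the exact constant in the supremum norm.

We determine the exact adaptive $L_2$ radius for all $d\ge2$ and $\beta>0$, with errors that may be far smaller than any power of $n$. As in Albert et al. [2], only $f-f_0$ is assumed smooth. The marginals may then oscillate at the testing bandwidth, which changes the extremal problem. A bounded density can oscillate appreciably at only a bounded number of scales. Our test finds these scales and pays no $\log\log n$ penalty there. The exact radius is accordingly a maximum of two terms.

Several ingredients are borrowed. Aggregation over scales is due to Spokoiny [18]. Random-sign priors, truncated likelihood ratios and reduction to an extremal problem belong to Ingster's method [12]. The functional $\|g\|_p$ below appears, at the level of rates, in Chhor and Carpentier [4].

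For $\beta>0$ put $m=\lceil\beta\rceil-1$. For $\varphi\in C^m$, let $\Pi_y\varphi$ be its Taylor polynomial of degree $m$ at $y$, and set
$$[\varphi]_{\beta,E}=\sup_{x\ne y\in E}\frac{|\varphi(x)-\Pi_y\varphi(x)|}{|x-y|^\beta}.$$
Fix $Q\ge1$. Let $\mathcal P$ be the set of all product densities on $I$ bounded by $Q$.

**Assumption 1.** *The density belongs to $\mathcal F(\kappa)=\{f:\ f_0\in\mathcal P,\ [f-f_0]_{\beta,I}\le L\}$ for an unknown $\kappa=(\beta,L)\in\Psi=[\beta_*,\beta^*]\times[L_*,L^*]$, where $0<\beta_*<\beta^*$ and $0<L_*\le L^*$. The errors satisfy $\limsup(\alpha_n+\gamma_n)<1$.*

**Assumption 2.** *$\log(1/\alpha_n\gamma_n)=o(n^{d/(2\beta^*+d)})$.*

Assumption 1 is in force throughout. The classes of [19] are contained in classes of this type; see Corollary 1.

## 2. ADAPTIVE MINIMAX FRAMEWORK

### 2.1. Exact Boundary

A test $\Delta_n\in\{0,1\}$ has *level* $\alpha_n$ if $\mathbb P_g\{\Delta_n=1\}\le\alpha_n$ for all $g\in\mathcal P$. Put $\Phi(\kappa,\rho)=\{f\in\mathcal F(\kappa):\|f-f_0\|\ge\rho\}$.

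**Definition 1.** A family $\rho_n(\kappa)$ is the *exact adaptive boundary*, attained by level-$\alpha_n$ tests $\Delta_n^*$, if the following hold for every $\varepsilon_0\in(0,1)$.

(U) For large $n$, $\mathbb P_f\{\Delta_n^*=0\}\le\gamma_n$ for all $\kappa\in\Psi$ and $f\in\Phi(\kappa,(1+\varepsilon_0)\rho_n(\kappa))$.

(L) For every $L$, every nondegenerate interval $\mathcal I\subset[\beta_*,\beta^*]$ and all tests $\Delta_n$ of level $\alpha_n$,
$$\liminf_{n\to\infty}\gamma_n^{-1}\sup_{\beta\in\mathcal I}\ \sup_{f\in\Phi(\kappa,(1-\varepsilon_0)\rho_n(\kappa))}\mathbb P_f\{\Delta_n=0\}>1.$$

In the terminology of [19], this means $C_*=C^*=1$.

### 2.2. The Extremal Problem

Put
$$q=\frac{4\beta+d}{2\beta},\qquad p=\frac2{q-1}=\frac{4\beta}{2\beta+d},\qquad Q_\beta=\sup_{g\in\mathcal P}\|g\|_p=Q^{(1-1/p)_+},$$
where $\|g\|_p=(\int g^p)^{1/p}$. The supremum is attained at $g\equiv1$ if $p\le1$, and at $g_Q=Q\mathbf 1\{x_1\le1/Q\}$ if $p\ge1$.

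**Definition 2.** For $\theta\in(0,1)$, a function $\varphi\in C^m(\mathbb R^d)$ is a *$\theta$-tile* if
$$[\varphi]_{\beta,\mathbb R^d}\le1-\theta,\qquad|\varphi(x)|\le\theta\operatorname{dist}(x,\mathbb R^d\setminus I)^\beta .$$
We set
$$A(\beta,Q)=\inf\ (\mathbb E\|\varphi\|^2)^{-q}\iint_{I\times I}\frac{(\mathbb E\varphi(x)\varphi(y))^2}{g(x)g(y)}\,dx\,dy. \tag{1}$$
The infimum is over $g\in\mathcal P$, $\theta\in(0,1)$ and random $\theta$-tiles with $\mathbb E\|\varphi\|^2>0$, and $0/0=0$. We write $A(\beta)=A(\beta,1)$, which corresponds to $g\equiv1$.

**Proposition 1.** (a) *$A(\beta)$ is bounded away from $0$ and $\infty$ on $[\beta_*,\beta^*]$, and*
$$Q^{-2}A(\beta)\le A(\beta,Q)\le Q_\beta^{-2}A(\beta). \tag{2}$$

(b) *If $V_d$ is the volume of the unit ball, then*
$$a_d\le A(1)\le\Big(\frac{12}{\pi^2}\Big)^{d/2}a_d,\qquad a_d=\frac{2(d+2)(2\pi)^d}{(d+4)V_d}\Big(\frac d{d+4}\Big)^{d/2}.$$

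## 3. MAIN RESULTS

For $n\ge3$ put
$$x_n=\sqrt{2\log\frac{\log n}{\alpha_n}},\qquad x_n^0=\sqrt{2\log\frac1{\alpha_n}},\qquad y_n=\sqrt{2\log\frac1{\gamma_n}},$$
and $u_n=x_n+y_n$, $u_n^0=x_n^0+y_n$. Define the global and local radii
$$\rho_n(\kappa)=\left(\frac{2L^{d/\beta}}{n^2}\max\Big\{\frac{Q_\beta^2u_n^2}{A(\beta)},\frac{(u_n^0)^2}{A(\beta,Q)}\Big\}\right)^{\frac\beta{4\beta+d}}, \tag{3}$$
$$\rho_n(\kappa,g)=\left(\frac{2L^{d/\beta}\|g\|_p^2\,u_n^2}{n^2A(\beta)}\right)^{\frac\beta{4\beta+d}}. \tag{4}$$
Uniformly in $\kappa\in\Psi$ and $g\in\mathcal P$, both are of order $h^\beta$, where $h=(u_n/n)^{2/(4\beta+d)}$.

### 3.1. Adaptive Minimax Procedure

For a power of two $k$, split $I$ into $N=k^d$ equal *cells*. Let $P_k$ be the projection onto cellwise constant functions. We identify these with vectors, with $\langle a,b\rangle=N^{-1}\sum_ca_cb_c$. Put
$$s=\sqrt{2N}/n,\qquad\eta=\max\{\sqrt N/n,\ 1/\sqrt N\}.$$

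A *template* consists of a power of two $D$, integers $R\ge1$ and $M\ge4$, and a matrix $K_\omega$ for each $\omega\in\{1/R,\dots,(\lfloor RQ\rfloor+1)/R\}^{D^d}$. Each $K_\omega$ is a symmetric rational $D^d\times D^d$ matrix of operator norm at most one. There are countably many templates, and we fix an enumeration. For the $i$th template and a power of two $k\in[D,n]$, we build an elementary test.

*Splitting.* Attach to $X_1,X_2,\dots$ the arrival times of an independent unit-rate Poisson process. Times in $(0,n/M]$ give the *pilot sample*. Divide $(n/M,n-n/M]$, of length $n'$, into $J=M\lceil n/N\rceil$ equal slots. Let $Y_{tc}$ indicate that slot $t$ has an observation in cell $c$. If more than $n$ arrivals occur by time $n-n/M$, the elementary test accepts.

*Marginals.* Form the $d$ marginal $k$-bin histograms of the pilot sample, normalized by its expected size, and truncate them at $Q$. Let $\hat g$ be a cellwise constant member of $\mathcal P$ nearest in $L_2$ to their product. Call the scale *flat* if $\|\hat g-P_{k/D}\hat g\|\le1/M$, and *rough* otherwise.

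*Statistic.* Group the cells into cubic *blocks* of $D^d$ cells. The *type* $\omega$ of a block is the vector of values of $\hat g^+=(\lfloor R\hat g\rfloor+1)/R$ on it. Let $K$ be block diagonal, equal to $K_\omega$ on blocks of type $\omega$. With $a=n'/(JN)$ and $\hat\pi=1-e^{-a\hat g}$, put
$$T=\frac1{J(J-1)a^2}\sum_{t\ne t'}\langle Y_t-\hat\pi,K(Y_{t'}-\hat\pi)\rangle,\qquad\sigma(w)^2=\frac1N\sum_{c,c'}K_{cc'}^2w_cw_{c'}.$$

*Threshold.* Put
$$Z_i=\sqrt{2\log\frac{60d\,i^2\log n}{\alpha_n}},\qquad z_i=\min\Big\{Z_i,\sqrt{2\log\frac{60d\,i^2M^2QD}{\alpha_n}}\Big\}.$$
Let $\hat z=Z_i$ at a flat scale and $\hat z=z_i$ at a rough one. Take $C_0,c_0$ from Proposition 2 below, with $\bar Q=Q$. The elementary test rejects if
$$c_0^{-1}\le Z_i\le c_0/\eta\qquad\text{and}\qquad T>s\big(\hat z\,\sigma(\hat g)+C_0M^{-1/2}Z_i\big).$$

Let $\tilde\Delta_n=1$ if some elementary test with $i\le n$ rejects. We remove the randomization by setting
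$$\Delta_n^*=\mathbf 1\{\mathbb E(\tilde\Delta_n\mid X_1,\dots,X_n)>1/2\}.$$

**Theorem 1.** *For every $n\ge3$ and $\alpha_n\in(0,1)$, the test $\Delta_n^*$ has level $\alpha_n$.*

**Theorem 2** (Upper bound). *Let Assumptions 1 and 2 hold.*

(a) *$\Delta_n^*$ satisfies* (U) *with the radius* (3).

(b) *Let $\mathcal G\subset\mathcal P$ be relatively compact in $L_2$. On the alternatives with $f_0\in\mathcal G$, the same test satisfies* (U) *with the radius $\rho_n(\kappa,f_0)$.*

**Theorem 3** (Lower bound). *Let Assumptions 1 and 2 hold.*

(a) *The radius* (3) *satisfies* (L). *It is therefore the exact adaptive boundary.*

(b) *Let $g\in\mathcal P$ be continuous almost everywhere. Then $\rho_n(\kappa,g)$ satisfies* (L), *even if the level is required only at $g$ and only alternatives with $f_0=g$ are allowed.*

**Remark 1.** By parts (b), for fixed almost everywhere continuous marginals, knowing them does not improve the constant. By (2), the first term in (3) determines the radius when $\log(1/\alpha_n\gamma_n)=o(\log\log n)$. The second does so when $\log\log n=o(\log(1/\alpha_n\gamma_n))$. For $\beta=1$, Proposition 1(b) gives (4) numerically within a factor $1.034$ if $d=2$, and within $1.103$ for all $d$.

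### 3.2. Very Small Errors

Let $\mathcal K$ be the Kullback–Leibler divergence. Let $\hat f$ be the histogram of the whole sample on $k^d$ cells, and $\hat f_0$ the product of its marginals. Put $\Delta_n^\dagger=1$ if, for some power of two $k\le n$,
$$\sqrt{2n\mathcal K(\hat f,\hat f_0)}>\sqrt{2\log(3\log n/\alpha_n)}+\sqrt{2k^d}.$$
This is a multiscale form of the likelihood ratio test studied by Hoeffding [9].

**Theorem 4.** *Let Assumption 1 hold and let $n^{d/(2\beta_*+d)}\ll\log(1/\alpha_n\gamma_n)\ll n$. Then the exact adaptive boundary is $u_n^0\sqrt{Q/n}$, and $\Delta_n^\dagger$ attains it.*

This radius is of larger order than $h^\beta$. Applying the theorem near $\beta^*$ shows that the exponent in Assumption 2 cannot be increased.

### 3.3. Smooth Densities

Let $\Sigma(\kappa)$ be the set of densities $f\le Q$ supported in $I$ with $[f]_{\beta,\mathbb R^d}\le L$. This is the class of [19], reading $\lfloor\beta\rfloor$ there as the largest integer below $\beta$. Given $L$ and $\mathcal I$, call $g\in\mathcal P$ *interior* if $\sup g<Q$ and $\sup_{\beta\in\mathcal I}[g]_{\beta,\mathbb R^d}<L$. The lower bound of [19] also uses such a density.

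**Corollary 1.** *Let $\Psi,\alpha_n,\gamma_n$ be as in Assumptions 1 and 2, and replace $\mathcal F(\kappa)$ by $\Sigma(\kappa)$.*

(a) *The test $\Delta_n^*$ built with $Q^d$ in place of $Q$ satisfies* (U) *with radius $Ch^\beta$ for some $C$. If an interior $g$ exists,* (L) *holds with radius $ch^\beta$ for some $c>0$, the level being required only at $g$.*

(b) *Suppose that $[\beta_*,\beta^*]\subset(m,m+1)$ and that $\mathcal G\subset\mathcal P$ is bounded in $C^{m+1}(\mathbb R^d)$. Then Theorem 2*(b) *remains true, and so does Theorem 3*(b) *for interior $g\in\mathcal G$.*

**Remark 2.** Part (a) extends the rate of [19] to $d=2$, to $\beta\le d/4$ and to all errors allowed by Assumption 2. We do not identify the constant on $\Sigma(\kappa)$ for worst-case marginals, or at the transition $\log(1/\alpha_n\gamma_n)\asymp n^{d/(2\beta+d)}$. We have no closed form for (1), and we do not know whether the second inequality in (2) can be strict.

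## 4. PROOFS OF THEOREMS

We write $g=f_0$ and $r=f-g$, and often drop the index $n$. All estimates are uniform in $\kappa$. Constants in $O(\varepsilon)$ depend only on $d,Q,\Psi$. Under Assumption 2,
$$h^{2\beta}=\frac{uh^{-d/2}}n\to0,\qquad\vartheta:=nh^{2\beta+d}=uh^{d/2}\to0. \tag{5}$$

### 4.1. Hölder Functions and Tiles

Fix a power of two $\nu>\beta^*$.

**Lemma 1.** *Let $E$ be a cube made of $\nu^d$ cells of side $1/k$, and let $[\varphi]_{\beta,E}\le L$. For $|j|\le m$ and measurable $F\subset E$,*
$$k^{-|j|}\sup_E|\partial^j\varphi|\le C\big(\max_E|P_k\varphi|+Lk^{-\beta}\big),\qquad\int_F\varphi^2\le C\Big(\int_E(P_k\varphi)^2+|F|L^2k^{-2\beta}\Big).$$

*Proof.* For $y\in E$, the cell averages of $\Pi_y\varphi$ are bounded by $\max_E|P_k\varphi|+CLk^{-\beta}$. A polynomial of degree at most $m$ whose $\nu^d$ cell averages vanish is zero: in one variable it has $\nu>m$ roots, and the general case follows by tensorization. Equivalence of norms gives the first bound. The second follows from $|E|\max_E(P_k\varphi)^2\le\nu^d\int_E(P_k\varphi)^2$. □

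Since $\int|r|\le2$, the case $k=\nu$ shows that all $f\in\mathcal F(\kappa)$, $\kappa\in\Psi$, have a common bound $\bar Q\ge Q$.

The *copy* of $\varphi$ on the cube $x_0+bI$ is $b^\beta\varphi((\cdot-x_0)/b)$. Copying preserves the seminorm.

**Lemma 2.** *A finite signed sum of copies of $\theta$-tiles, on subcubes of $I$ with disjoint interiors, has seminorm at most $1$ on $\mathbb R^d$. Divided by $1+\theta$, it is a $\theta/(1+\theta)$-tile.*

*Proof.* Fix $x,y$. At most one cube has $y$ in its interior, and its term has Taylor remainder at most $(1-\theta)|x-y|^\beta$. The other terms have zero Taylor polynomial at $y$. At most one of them is nonzero at $x$, and it is bounded there by $\theta|x-y|^\beta$. Finally, the sum is bounded by $\theta\operatorname{dist}(x,\mathbb R^d\setminus I)^\beta$. □

**Lemma 3.** *Fix $\varepsilon\in(0,1/2)$, $C_1>0$ and a smooth $\chi:\mathbb R^d\to[0,1]$ supported in the interior of $I$. For all large $H$, uniformly in $\beta\in[\beta_*,\beta^*]$, the conditions*
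$$[\psi]_{\beta,I}\le1,\qquad\sup_I|\partial^j\psi|\le C_1H^{|j|-\beta}\quad(|j|\le m) \tag{6}$$
*imply that $(1-2\varepsilon)\chi\psi$ is an $\varepsilon$-tile.*

*Proof.* The pointwise condition holds for large $H$, since $|\psi|\le C_1H^{-\beta}$. It suffices to show $[\chi\psi]_{\beta,\mathbb R^d}\le1+\varepsilon$. Take $\delta<\operatorname{dist}(\operatorname{supp}\chi,\partial I)$ and put $t=|x-y|$.

If $t\le\delta$, we may assume $x,y\in I$. The Taylor remainder of $\chi\psi$ equals
$$\chi(x)\big(\psi(x)-\Pi_y\psi(x)\big)+\sum_{|j|\le m}\frac{\partial^j\psi(y)}{j!}(x-y)^j\big(\chi(x)-\Pi_y^{m-|j|}\chi(x)\big),$$
where the superscript gives the degree. Its modulus is at most
$$t^\beta+CH^{m-\beta}t^{m+1}\le t^\beta\big(1+C\max\{\delta,1/H\}\big).$$
Fix $\delta$ with $C\delta\le\varepsilon$.

Now let $t>\delta$, with $o(1)$ referring to $H\to\infty$. We have $\chi\psi=o(1)$, so only $y\in\operatorname{supp}\chi$ needs attention. Let $\psi^{(m)}(v)$ be the homogeneous part of degree $m$ of $\Pi_y\psi(y+v)$. Derivatives of $\psi$ of order less than $m$ are $O(1/H)$. Hence $\Pi_y(\chi\psi)(y+v)-\chi(y)\psi^{(m)}(v)$ is a polynomial of degree at most $m$ with coefficients $o(1)$. For $|v|=\delta$, (6) gives $|\psi^{(m)}(v)|\le\delta^\beta+o(1)$. By homogeneity and $m<\beta$, we get $|\psi^{(m)}(v)|\le(1+o(1))|v|^\beta$ for all $|v|\ge\delta$. The remainder is thus at most $(1+o(1))t^\beta$. □

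*Proof of Proposition 1.* (a) A small multiple of a fixed smooth bump bounds $A(\beta)$ from above. For a random tile put $v=\mathbb E\|\varphi\|^2\le1$ and $\Gamma(x,y)=\mathbb E\varphi(x)\varphi(y)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$v\le C(\mathbb E\|P_k\varphi\|^2+k^{-2\beta})\le C(k^{d/2}\|\Gamma\|_{L_2}+k^{-2\beta}).$$
Choosing $k\asymp v^{-1/(2\beta)}$ with $Ck^{-2\beta}\le v/2$ gives $\|\Gamma\|_{L_2}^2\ge cv^q$.

The first inequality of (2) is immediate, and so is the second if $p\le1$. If $p>1$, put copies of a random tile, with independent signs, on all grid cubes of side $b$ that lie in the support of $g_Q$ at distance at least $\delta$ from $\partial I$. For small $b$, $1-\delta$ times their sum is a $\delta$-tile. Let $b\to0$ and then $\delta\to0$. Its ratio (1) with weight $g_Q$ tends to $Q^{q-3}=Q_\beta^{-2}$ times the original unweighted ratio.

(b) Let $S_0(t)=c((d+4)/d-|t|^2)_+$ be normalized to a probability density. Direct integration gives $\int|t|^2S_0=1$ and $(2\pi)^d\int S_0^2=a_d$. Any probability density $S$ with $\int|t|^2S\le1$ has $\int SS_0\ge4c/d=\int S_0^2$, and hence $\int S^2\ge\int S_0^2$.

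For a random tile take $S=(2\pi)^{-d}\mathbb E|\hat\varphi|^2$, where $\hat\varphi$ is the Fourier transform. Then $\int S=v$ and $\int|t|^2S=\mathbb E\int|\nabla\varphi|^2\le1$. By Plancherel's theorem and scaling,
$$\|\Gamma\|_{L_2}^2\ge\int\Big(\int\Gamma(x,x+y)\,dx\Big)^2dy=(2\pi)^d\int S^2\ge a_dv^q .$$

Conversely, dilate $S_0$ to a density $S_1$ with second moment $\pi^2/12$. Draw $t$ from $(12/\pi^2)|t|^2S_1(t)$, and independently draw $U$ uniformly from $[0,2\pi]$. Let $\operatorname{tri}$ be the centered $2\pi$-periodic triangular wave with slopes $\pm1$; its mean square is $\pi^2/12$. The field
$$\xi(x)=|t|^{-1}\operatorname{tri}(t\cdot x+U)\mathbf 1\{|t|>\delta\}$$
is bounded, stationary and 1-Lipschitz. Its spectral density is a convex combination of the images of $S_1\mathbf 1\{|t|>\delta\}$ under $t\mapsto lt$, $l=1,3,\dots$. So its covariance has squared $L_2$-norm at most $(2\pi)^d\int S_1^2=(12/\pi^2)^{d/2}a_d$, and its variance tends to $1$ as $\delta\to0$. Apply Lemma 3 to $\psi=\xi(H\,\cdot)/H$. The powers of $H$ cancel in (1). Now let $\varepsilon,\delta\to0$ and $\int\chi^2\to1$. □

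### 4.2. Exponential Inequality for the Test Statistic

We analyze $T$ with an infinite i.i.d. sequence at our disposal. The event that more than $n$ observations are needed has probability at most $e^{-n/(2M^2)}$, and it can only cause acceptance.

Each row of $K$ has Euclidean norm at most one. Hence, for $w,w'\ge0$,
$$\sigma(w)\le\|w\|_\infty,\qquad\sigma(w)^2\le\sigma(w')^2+2\|w\|_\infty\|(w-w')_+\|. \tag{7}$$
Write $\bar r=P_kr$.

**Proposition 2.** *Let $\bar Q\ge Q$, $f\le\bar Q$ and $f_0\in\mathcal P$. There are $C_0=C_0(d,\bar Q)$ and $c_0=c_0(d,\bar Q,D,M)>0$ with the following property. If $c_0^{-1}\le Z\le c_0/\eta$, there is an event $\mathcal E$, determined by the pilot sample, with $\mathbb P_f(\mathcal E^c)\le de^{-Z^2/2}$. On $\mathcal E$ we have $\|\hat g-P_kg\|\le1/(2M)$ and, for every choice of the $K_\omega$ and every $z\in[0,Z]$,*
$$\mathbb P_f\Big\{|T-\langle\bar r,K\bar r\rangle|>zs\,\sigma(\hat g)+C_0M^{-1/2}(Zs+\|\bar r\|^2)\ \Big|\ \text{pilot}\Big\}\le3e^{-z^2/2}.$$

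*Proof.* Here $C$ depends on $d,\bar Q$ only, while $C',c'$ may also depend on $D,M$. We decrease $c_0$ as needed. Since $k\le\sqrt N$, the condition on $Z$ gives
$$(k+Z^2)/n\le2c_0Zs,\qquad Zs\le M^{-2}. \tag{8}$$

*The pilot sample.* A marginal bin count $\mathcal N$ is Poisson with mean $\mu\le\lambda:=nQ/(kM)$. The Poisson tail bounds give $\mathbb P\{|\mathcal N\wedge\lambda-\mu|>t\}\le2e^{-t^2/(2\lambda)}$. Therefore $\mathbb E\exp\{(\mathcal N\wedge\lambda-\mu)^2/(4\lambda)\}\le3$. The $k$ counts of one coordinate are independent. By Markov's inequality, each truncated histogram is within squared distance $CM(k+Z^2)/n$ of the binned marginal, except with probability $e^{-Z^2/2}$.

Let $\mathcal E$ be the event that all $d$ bounds hold. Telescope the product, and note that passing to $\hat g$ at most doubles the error, because $P_kg\in\mathcal P$. By (8),
$$\|\hat g-P_kg\|^2\le Zs/M^2\le M^{-4}\quad\text{on }\mathcal E. \tag{9}$$

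Condition on a pilot sample in $\mathcal E$. The $Y_{tc}$ are independent Bernoulli variables with means $\pi=1-e^{-aP_kf}$. Put $\xi_t=Y_t-\pi$ and $\delta=(\pi-\hat\pi)/a$. Then $T=\langle\delta,K\delta\rangle+T_1+T_2$, where
$$T_1=\frac2{n'}\sum_{t,c}\xi_{tc}(K\delta)_c,\qquad T_2=\frac{\sum_BU_B}{J(J-1)a^2N},\qquad U_B=\sum_{t\ne t'}\sum_{c,c'\in B}K_{cc'}\xi_{tc}\xi_{t'c'},$$
and $B$ runs over the blocks.

*The mean.* Since $a\le1/M$,
$$|\delta|\le|P_kf-\hat g|\le\bar Q,\qquad|\delta-(P_kf-\hat g)|\le\bar QM^{-1}|P_kf-\hat g|.$$
Together with (9), this gives
$$|\langle\delta,K\delta\rangle-\langle\bar r,K\bar r\rangle|\le C\big(M^{-1}\|\bar r\|^2+M\|\hat g-P_kg\|^2\big)\le CM^{-1}(\|\bar r\|^2+Zs).$$

*The linear term.* The variance of $T_1$ is at most $C\|\delta\|^2/n$, and its summands are bounded by $C'/n$. By Bernstein's inequality and (8), except with probability $e^{-Z^2/2}$,
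$$|T_1|\le CZ\|\delta\|/\sqrt n+C'Z^2/n\le CM^{-1}(\|\bar r\|^2+Zs).$$

*The quadratic term.* The $U_B$ are independent and centered, and
$$\mathbb E|U_B|^3e^{c'|U_B|/J}\le C'J^3a^2.$$
Indeed, if $n\ge N$, then $a\ge1/(4M)$ and $|U_B|\le\sum_{c\in B}(\sum_t\xi_{tc})^2+JD^d$, so Hoeffding's inequality applies. If $n<N$, then $J=M$, $|U_B|\le C'$ and $\mathbb EU_B^2\le C'a^2$.

In $\theta T_2/s$, the coefficient $\lambda'$ of $U_B$ satisfies $|\lambda'|J\le C'|\theta|\eta$ and $\lambda'^2J^2a^2N\le C\theta^2$. Use $e^x\le1+x+x^2/2+|x|^3e^{|x|}$. For $|\theta|\le Z\sqrt M$ we obtain
$$\log\mathbb Ee^{\theta T_2/s}\le\tfrac12\theta^2\operatorname{Var}(T_2/s)+C'|\theta|^3\eta\le\tfrac12\theta^2V^2,\qquad V^2:=\operatorname{Var}(T_2/s)+1/M.$$
Taking $\theta=\pm z/V$ gives $\mathbb P\{|T_2|>zsV\}\le2e^{-z^2/2}$. Moreover,
$$\operatorname{Var}(T_2/s)\le\frac J{J-1}\Big(\frac n{n'}\Big)^2\sigma(P_kf)^2 .$$
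So (7) and (9) yield $V\le\sigma(\hat g)+C(M^{-1/2}+\|\bar r\|^{1/2})$. Finally, $\|\bar r\|^{1/2}\le M^{-1/2}+M^{3/2}\|\bar r\|^2$ and $Zs\le M^{-2}$. Adding the three estimates completes the proof. □

### 4.3. Proof of Theorem 1

By Markov's inequality, each error of $\Delta_n^*$ is at most twice that of $\tilde\Delta_n$. Let $f=g\in\mathcal P$, fix the $i$th template, and apply Proposition 2 with $Z=Z_i$. There are at most $3\log n$ values of $k$.

On $\mathcal E$, a scale can be rough only if $\|P_kg-P_{k/D}g\|>1/(2M)$. Martingale differences are orthogonal, so
$$\sum_k\|P_kg-P_{k/D}g\|^2\le\|g\|^2\log_2D\le QD.$$
Hence at most $4M^2QD$ values of $k$, determined by $g$, have this property. The template therefore causes a rejection with probability at most
$$\frac{(3(d+3)+12)\alpha_n}{60d\,i^2}\le\frac{\alpha_n}{4i^2}.$$
The sum over $i$ is less than $\alpha_n/2$. □

### 4.4. Proof of Theorem 2

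Let $\rho$ be (3) in part (a) and (4) in part (b). Suppose $\|r\|\ge(1+\varepsilon_0)\rho$, and take $\varepsilon$ small compared with $\varepsilon_0$.

**4.4.1. A detection criterion.** We shall use finitely many templates, independent of $n,\kappa,f$, and resolutions $k\asymp1/h$. Then $us\asymp h^{2\beta}$ and $u\eta\to0$ by (5). All conditions on $Z_i$ and $Z$ thus hold for large $n$.

Apply Proposition 2 with $Z=2u$ and $z=\sqrt{2\log(12/\gamma_n)}$. Put $\hat u=u$ at a flat scale and $\hat u=u^0$ at a rough one. Then $\hat z+z\le\hat u+O(1)$, while $u\to\infty$. Also $de^{-2u^2}+e^{-n/(2M^2)}=o(\gamma_n)$.

It follows that $\mathbb P_f\{\tilde\Delta_n=0\}\le\gamma_n/2$ for large $n$, provided the following holds for some nonrandom $k,D,R,M$. For every pilot sample in $\mathcal E$, one of our templates with these parameters satisfies
$$\langle\bar r,K\bar r\rangle\ge\hat us\,\sigma(\hat g)+C_2M^{-1/2}(us+\|\bar r\|^2). \tag{10}$$
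Here $C_2$ depends only on $d,Q,\Psi$.

Take first $D=R=1$, $K=\mathrm{Id}$ and $M\ge4C_2^2$. Then (10) holds as soon as $\|P_kr\|^2\ge C(kh)^{d/2}h^{2\beta}$. Thus, for any fixed $\delta>0$, there is a power of two $k(\delta)\asymp1/h$ such that either $f$ is detected or
$$\|P_{k(\delta)}r\|\le\delta\rho. \tag{11}$$
We may assume (11) for the two values of $\delta$ used below.

**4.4.2. Cutting the alternative into tiles.** By Lemma 1 at resolution $k(\varepsilon)$,
$$\int_Fr^2\le C\varepsilon^2\rho^2+C_\varepsilon|F|\rho^2\qquad(F\subset I).$$
In particular $\|r\|\le C_\varepsilon\rho$. Fix $\chi$ as in Lemma 3 with $C_\varepsilon|I\cap\{\chi\ne1\}|\le\varepsilon^2$.

Let $H\ge\nu$ be a large power of two, $k'=k(\varepsilon H^{-d/2})$ and $b=H/k'\asymp h$. Split $I$ into blocks $B=x_B+bI$. Call $B$ *good* if $|P_{k'}r|\le Lk'^{-\beta}$ on $B$.

A block that is not good has $\int_B(P_{k'}r)^2\ge H^{-d}|B|L^2k'^{-2\beta}$. Lemma 1 then gives $\int_Br^2\le CH^d\int_B(P_{k'}r)^2$. So these blocks contribute at most $C\varepsilon^2\rho^2$ to $\|r\|^2$.

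Put $\psi_B=r(x_B+b\,\cdot)/(Lb^\beta)$ on good blocks and $\psi_B=0$ on the others. By Lemma 1, (6) holds with $C_1$ independent of $H$. Fix $H$ so that every $(1-2\varepsilon)\chi\psi_B$ is an $\varepsilon$-tile. We have shown that
$$v:=\sum_Bb^d\|\chi\psi_B\|^2\ge(1-O(\varepsilon))\frac{\|r\|^2}{L^2b^{2\beta}}. \tag{12}$$

**4.4.3. Use of the extremal problem.** Choose $R\ge\varepsilon^{-d}$ so that $\|g'+1/R\|_p\le(1+\varepsilon)\|g'\|_p$ for all $g'\in\mathcal P$. Let $k=D/b$, with $D$ and $M$ to be chosen, and fix a pilot sample in $\mathcal E$.

Put $w=\hat g^+$ if the scale is rough, and $w=P_{k/D}\hat g^+$ if it is flat. Then $w\ge1/R$. The restriction of $w$ to a block, transported to $I$, is a function $w_\omega$ that depends only on the type of the block. Let $\mu_\omega$ be the total volume of the blocks of type $\omega$. Let $\Gamma_\omega(x,y)$ and $v_\omega$ be the averages of $\psi_B(x)\psi_B(y)$ and $\|\chi\psi_B\|^2$ over these blocks. Set
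$$G^2=\sum_\omega\mu_\omega\iint\frac{\Gamma_\omega(x,y)^2}{w_\omega(x)w_\omega(y)}\,dx\,dy .$$

*Flat scale.* Each $w_\omega$ is constant. Apply the definition of $A(\beta)$ to $(1-2\varepsilon)\chi\psi_B$, with $B$ uniform among the blocks of type $\omega$. Then use Hölder's inequality and $p=2/(q-1)$:
$$G^2\ge(1-O(\varepsilon))A(\beta)\sum_\omega\mu_\omega v_\omega^qw_\omega^{-2}\ge(1-O(\varepsilon))A(\beta)\|w\|_p^{-2}v^q .$$
Since $P_{k/D}\hat g\in\mathcal P$, we have $\|w\|_p\le(1+\varepsilon)Q_\beta$.

In part (b), $P_kg$ and $P_{k/D}g$ tend to $g$ uniformly on $\mathcal G$. For large $n$ the scale is therefore flat, and $\|P_{k/D}\hat g-g\|\le1/M$. So $\|w\|_p\le(1+O(\varepsilon))\|g\|_p$ once $M$ exceeds a bound depending on $\varepsilon$.

*Rough scale.* On each block put a copy of $(1-2\varepsilon)\chi\psi_{B'}$ with an independent random sign, where $B'$ is uniform among the blocks of the same type. By Lemma 2, the sum divided by $1+\varepsilon$ is a random tile. Its mean squared norm is $(1-O(\varepsilon))b^{2\beta}v$, and its covariance is block diagonal.

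The density $\tilde g=\prod_l((1-\varepsilon)\hat g_l+\varepsilon)$, where $\hat g_l$ are the marginals of $\hat g$, lies in $\mathcal P$ and satisfies $\tilde g\ge(1-\varepsilon)^dw$. With this weight, the double integral in (1) is at most $(1+O(\varepsilon))b^{4\beta+d}G^2$. Hence
$$G^2\ge(1-O(\varepsilon))A(\beta,Q)v^q .$$

Now insert (12) and the definition of $\rho$, and use (2). In all cases, for small $\varepsilon$,
$$2^{-1/2}nL^2b^{2\beta+d/2}G\ge(1+\varepsilon_0)\max\{\hat u,u/Q\}. \tag{13}$$
In particular, $G$ has a positive lower bound independent of $n$, $D$ and $M$.

**4.4.4. Choice of the template.** Define $\bar\Gamma_\omega$ and $\bar G$ as above, with $P_D\psi_B$ in place of $\psi_B$. By (6), $|G-\bar G|\le CRD^{-\min(\beta,1)}$. Fix $D$ so that (13) holds for $\bar G$ with $\varepsilon_0/2$ in place of $\varepsilon_0$.

Consider the positive semidefinite matrices
$$(K_\omega)_{cc'}=D^{-d}\frac{\bar\Gamma_\omega(c,c')}{w_\omega(c)w_\omega(c')},$$
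whose norms are at most $CR^2$. Blocks that are not good contribute nonnegatively to the quadratic form, so
$$\langle\bar r,K\bar r\rangle\ge L^2b^{2\beta}\bar G^2,\qquad s\,\sigma(w)=\sqrt2\,b^{-d/2}\bar G/n .$$
Divide $K$ by $CR^2$. By (13), we then have $\langle\bar r,K\bar r\rangle-\hat us\,\sigma(w)\ge ch^{2\beta}$, with $c>0$ independent of $M$.

At a rough scale $w\ge\hat g$, and at a flat one $\|(\hat g-w)_+\|\le1/M$. So (7) gives $\sigma(\hat g)\le\sigma(w)+(2Q/M)^{1/2}$.

Replace each $K_\omega$ by a nearest point of a finite $\delta$-net of symmetric rational matrices in the unit ball of the operator norm. This changes $\langle\bar r,K\bar r\rangle$ by at most $\delta\|r\|^2$, and $\sigma(\hat g)$ by at most $\delta Q$. Also $us+\|r\|^2\le Ch^{2\beta}$, with $C$ independent of $\delta$ and $M$. Thus (10) holds for $\delta$ small and $M$ large. Only finitely many templates have been used. □

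### 4.5. Proof of Theorem 3

**4.5.1. A general bound.** For $1\le j\le\ell$ and $\lambda\in[0,1]$, let $\mathbb P_{j,\lambda}$ have a positive density $\Lambda_{j,\lambda}$ with respect to $\mathbb P_0$, with $\Lambda_{j,0}=1$. All these objects may depend on $n$.

**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$. Let $x\ge0$, $y=y_n$ and $U=x+y\to\infty$, and put $V=(1-2\varepsilon)U$. Suppose that $\alpha_n/\ell\le e^{-x^2/2+o(U^2)}$ and that, uniformly,*
$$\log\mathbb E_0\Lambda_{j,\lambda}^{1+\varepsilon}\Lambda_{j,\mu}^{-\varepsilon}\le\tfrac12\varepsilon(1+\varepsilon)(\lambda-\mu)^2V^2+o(U^2), \tag{14}$$
$$\mathbb E_0\Lambda_{j,\lambda}\Lambda_{j',\lambda}\le1+o(1)\qquad(j\ne j'). \tag{15}$$
*If $\mathbb P_0\{\Delta=1\}\le\alpha_n$, then $\liminf\gamma_n^{-1}\max_j\mathbb P_{j,1}\{\Delta=0\}>1$.*

*Proof.* Define $\lambda$ by $\lambda V=\min\{V,(x-\varepsilon U)_+\}$. We first show that, for some $j$,
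$$\mathbb P_{j,\lambda}\{\Delta=0\}\ge1-\alpha_n-o(1). \tag{16}$$
This is clear if $\lambda=0$. Otherwise $x>\varepsilon U$ and $\lambda V\le(1-\varepsilon)x$. Put $\Theta=e^{(1-\varepsilon)x^2/2}$. By (14) with $\mu=0$,
$$\mathbb P_{j,\lambda}\{\Lambda_{j,\lambda}>\Theta\}\le\Theta^{-\varepsilon}\mathbb E_0\Lambda_{j,\lambda}^{1+\varepsilon}\le e^{-\varepsilon^3(1-\varepsilon)x^2/2+o(U^2)}\to0.$$
So $\bar\Lambda=\ell^{-1}\sum_j\Lambda_{j,\lambda}\mathbf 1\{\Lambda_{j,\lambda}\le\Theta\}$ has mean $1-o(1)$. By (15), its variance is at most $\Theta/\ell+o(1)$. Since $\alpha_n\Theta/\ell\to0$,
$$\frac1\ell\sum_j\mathbb P_{j,\lambda}\{\Delta=1\}\le\mathbb E_0\Delta\bar\Lambda+o(1)\le\alpha_n+\sqrt{\alpha_n\operatorname{Var}_0\bar\Lambda}+o(1)=\alpha_n+o(1).$$
This proves (16).

If $y\le\varepsilon U$, then $\lambda=1$, and we conclude from $\limsup(\alpha_n+\gamma_n)<1$. If $y>\varepsilon U$, then $(1-\lambda)V\le(1-\varepsilon)y$. Hölder's inequality, (14) and (16) give
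$$\mathbb P_{j,1}\{\Delta=0\}\ge\mathbb P_{j,\lambda}\{\Delta=0\}^{1+1/\varepsilon}\big(\mathbb E_0\Lambda_{j,\lambda}^{1+\varepsilon}\Lambda_{j,1}^{-\varepsilon}\big)^{-1/\varepsilon}\ge ce^{-(1-\varepsilon)y^2/2-o(y^2)}.$$
The right side is of larger order than $\gamma_n=e^{-y^2/2}$. □

**4.5.2. Construction of the priors.** Fix $L$, $\mathcal I$, and $\varepsilon$ small compared with $\varepsilon_0$. For each $\beta\in\mathcal I$ choose a random tile $\varphi$ and a weight $g_0$ whose ratio (1) is at most $(1+O(\varepsilon))A$. We do this in two versions:

(i) $A=A(\beta)$ and $g_0\equiv1$;

(ii) $A=A(\beta,Q)$ and $g_0\in\mathcal P$ with $g_0\ge\varepsilon^d$.

The lower bound on $g_0$ is obtained by mixing each marginal with the uniform density.

The interval $\mathcal I$ is a countable union of sets on which $\beta-d/2$ has constant sign and, in both versions, $\mathbb E\|\varphi\|^2$ is bounded away from zero. Fix such a set $\mathcal B$ of positive outer Lebesgue measure. The estimates below are uniform on $\mathcal B$.

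We arrange the tiles so that the marginals are unchanged. Fix an even $S$ with $(S/(S-1))^d\le1+\varepsilon$. Index the list $\varphi_1,-\varphi_1,\dots,\varphi_{S/2},-\varphi_{S/2}$ by $\mathbb Z_S$, where the $\varphi_i$ are independent and distributed as $\varphi$. Let $\tau_1,\dots,\tau_d$ be independent uniform permutations of $\mathbb Z_S$.

Split a block $B$ of side $Sb$ into small cubes indexed by $\iota\in\mathbb Z_S^d$. On cube $\iota$ put the copy of entry number $\sum_l\tau_l(\iota_l)$. Multiply the sum by $L$ and by an independent random sign, and call the result $r_B$. Each row of small cubes contains every entry once. So $r_B$ integrates to zero along every line parallel to an axis.

Put $\zeta=-1/(S-1)$. The uniform law on $\mathbb Z_S\setminus\{0\}$ equals $\zeta\delta_0+(1-\zeta)\mathrm{Unif}(\mathbb Z_S)$, and the entries of the list sum to zero. Hence the entries at two cubes whose indices differ in $l$ places have cross-covariance $\zeta^l\,\mathbb E\varphi(x)\varphi(y)$. For a fixed first cube, the sum of $\zeta^{2l}$ over the second is $(S/(S-1))^d$.

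Given a fixed cube $E\subset I$ and $v_E\asymp h^{2\beta}$, partition $E$ into blocks of side $Sb$ with $L^2b^{2\beta}\mathbb E\|\varphi\|^2\sim v_E$. Then $b\asymp h$. Take the $r_B$ independent. Suppose that on each small cube $g$ is at least $c_E>0$ times $g_0$ transported to that cube. With $r_B'$ an independent replicate of $r_B$, we get
$$\sum_{B\subset E}\mathbb E\|r_B\|^2\sim|E|v_E,\qquad\sum_{B\subset E}\mathbb E\Big(\int\frac{r_Br_B'}g\Big)^2\le(1+O(\varepsilon))AL^{-d/\beta}|E|c_E^{-2}v_E^q. \tag{17}$$

*Version* (i). Let $g\in\mathcal P$ be fixed and continuous almost everywhere. Choose finitely many disjoint cubes $E$ with $c_E=\inf_Eg>0$ and $\sum_E|E|c_E^p\ge(1-\varepsilon)\int g^p$ for all $\beta\in\mathcal I$. Put
$$x=x_n,\qquad\rho=\rho_n(\kappa,g),\qquad v_E=(1-\varepsilon_0/2)^2\rho^2\,\frac{c_E^p}{\sum_{E'}|E'|c_{E'}^p}.$$

*Version* (ii). We use this only when the second term attains the maximum in (3), so that $u^0\ge u/Q$. Put $x=x_n^0$, $\rho=\rho_n(\kappa)$, $E=I$, $c_E=1$ and $v_E=(1-\varepsilon_0/2)^2\rho^2$. Let $g$ be the $b$-periodic repetition of $g_0$. It belongs to $\mathcal P$.

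In both versions $U=x+y_n\asymp u$. Put $r=\sum_Br_B$ and $n_+=n+2u\sqrt n\sim n$. Since $pq-2=p$, (17) gives, for small $\varepsilon$ and large $n$,
$$\frac{n_+^2}2\sum_B\mathbb E\Big(\int\frac{r_Br_B'}g\Big)^2\le(1-2\varepsilon)^2U^2=V^2. \tag{18}$$

By Lemma 2, $[r]_{\beta,\mathbb R^d}\le L$. Also $|r|\le Ch^\beta$, and $g$ is bounded below on the blocks. For large $n$, $f=g+r$ is therefore a density in $\mathcal F(\kappa)$ with $f_0=g$. By Hoeffding's inequality and (5),
$$\mathbb P\{\|r\|<(1-\varepsilon_0)\rho\}\le e^{-ch^{-d}}=o(\gamma_n). \tag{19}$$

**4.5.3. Likelihood ratios.** Let the sample size be Poisson with mean $n_+$. Apply the given test to the first $n$ observations, and accept if there are fewer. This preserves the level and adds at most $e^{-u^2}=o(\gamma_n)$ to the second error.

Let $\mathbb P_0$ correspond to $g$, and let $\Lambda_\lambda$ be the likelihood ratio of the mixture over $g+\sqrt\lambda\,r$. It is a product over blocks of independent factors
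$$1+W_\lambda=\mathbb E_{r_B}\prod_{X_i\in B}\big(1+\sqrt\lambda\,r_B(X_i)/g(X_i)\big).$$
For independent replicates $r_B^{(l)}$ put $a_F=n_+\int g\prod_{l\in F}(r_B^{(l)}/g)$. The exponential formula for Poisson processes gives, for $j\le4$,
$$\mathbb E_0(1+W_\lambda)^j=\mathbb E\exp\sum_{F\subset\{1,\dots,j\},\,|F|\ge2}\lambda^{|F|/2}a_F .$$
We have $|a_F|\le C\vartheta h^{\beta(|F|-2)}$. By symmetry of the signs, $\mathbb Ea_F=0$ and $\mathbb Ea_Fa_{F'}=0$ for $F\ne F'$. With $I_B=\frac12\mathbb Ea_{\{1,2\}}^2=O(\vartheta^2)$, we obtain
$$\mathbb E_0(1+W_\lambda)^j=1+\binom j2\lambda^2I_B+o(\vartheta^2).$$
In the same way, $\mathbb E_0W_\lambda W_\mu=\lambda\mu I_B+o(\vartheta^2)$. The fourth difference in $j$ annihilates quadratic polynomials, so $\mathbb E_0W_\lambda^4=o(\vartheta^2)$. By the Cauchy–Schwarz inequality, $\mathbb E_0|W_\lambda|^3=o(\vartheta^2)$.

For $W\ge-1$ and $W'\ge-1/2$, Taylor's formula gives
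$$(1+W)^{1+\varepsilon}(1+W')^{-\varepsilon}\le1+(1+\varepsilon)W-\varepsilon W'+\tfrac12\varepsilon(1+\varepsilon)(W-W')^2+C(|W|+|W'|)^3.$$
For large $C$ the right side is nonnegative everywhere.

It remains to treat the event $W_\mu<-1/2$. Let $\mathcal N_B$ be the number of observations in $B$. Jensen's inequality gives $1+W_\mu\ge\exp(-Ch^{2\beta}\mathcal N_B)$, and $h^{2\beta}\mathbb E_0\mathcal N_B\le C\vartheta$. Hence $\mathbb E_0(1+W_\mu)^{-4}=O(1)$. By the Poisson tail bound,
$$\mathbb P_0\{W_\mu<-1/2\}\le(C\vartheta)^{ch^{-2\beta}}=O(\vartheta^{12}).$$
By Hölder's inequality, this event contributes $O(\vartheta^3)$. Consequently
$$\mathbb E_0(1+W_\lambda)^{1+\varepsilon}(1+W_\mu)^{-\varepsilon}\le1+\tfrac12\varepsilon(1+\varepsilon)(\lambda-\mu)^2I_B+o(\vartheta^2).$$
There are $O(h^{-d})$ blocks, and $h^{-d}\vartheta^2=u^2$. Together with (18), this proves (14).

**4.5.4. Proof of the result.** In version (ii), Lemma 4 applies with $\ell=1$.

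In version (i), take a maximal subset $\beta_1<\dots<\beta_\ell$ of $\mathcal B$ with spacings at least $C_3\log u/\log n$. Since $\mathcal B$ has positive outer measure, $\ell\ge c\log n/\log u$. Thus $\alpha_n/\ell\le e^{-x_n^2/2+o(u^2)}$. For large $C_3$, the corresponding bandwidths satisfy $(h_j/h_{j'})^{d/2}\le u^{-3}$ whenever $j<j'$. Averaging over the signs of the finer blocks and using (5), we get
$$\mathbb E_0\Lambda_{j,\lambda}\Lambda_{j',\lambda}=\mathbb E\exp\Big(\lambda n_+\int\frac{r^{(j)}r^{(j')}}g\Big)\le\exp\big(Cn^2h_j^{d+2\beta_j}h_{j'}^{2\beta_{j'}}\big)=\exp\big(Cu^2(h_j/h_{j'})^{d/2}\big).$$
Here $r^{(j)}$ and $r^{(j')}$ are drawn independently from the two priors. This proves (15). Lemma 4 and (19) now give part (b).

For part (a), split the values of $n$ into two sets. If the second term in (3) attains the maximum for some $\beta\in\mathcal B$, use version (ii) at that $\beta$. Otherwise use version (i), with $g\equiv1$ or $g=g_Q$ according to the sign of $\beta-d/2$ on $\mathcal B$. In that case $\rho_n(\kappa,g)=\rho_n(\kappa)$ on $\mathcal B$. □

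### 4.6. Proof of Theorem 4

Here $u^0\sim u$. Put $\delta=u/\sqrt n\to0$.

We use the following result of Agrawal [1]. If $\hat\pi$ is the empirical law of $n$ independent draws from a law $\pi$ on $N$ points, then $\mathbb Ee^{tn\mathcal K(\hat\pi,\pi)}\le(1-t)^{-(N-1)}$ for $0\le t<1$. Chernoff's bound gives
$$\mathbb P\big\{\sqrt{2n\mathcal K(\hat\pi,\pi)}>z+\sqrt{2N}\big\}\le e^{-z^2/2}. \tag{20}$$
For a product density $g$ we have $\mathcal K(\hat f,\hat f_0)\le\mathcal K(\hat f,P_kg)$. So $\Delta_n^\dagger$ has level $\alpha_n$.

*Upper bound.* The assumption on the errors allows a choice of $k$ with $k^d=o(u^2)$ and $k^{-\beta_*}=o(\delta)$. Bars denote projection by $P_k$. By (20), outside an event of probability at most $\gamma_n$, acceptance implies
$$\sqrt{2\mathcal K(\hat f,\bar f)}+\sqrt{2\mathcal K(\hat f,\hat f_0)}\le(1+o(1))\delta. \tag{21}$$
We show that (21) forces $\|r\|\le(1+o(1))\sqrt Q\,\delta$. Note first that $\mathcal K(\hat f_0,\bar g)\le d\,\mathcal K(\hat f,\bar f)$. Hence $\bar f$ and $\hat f_0$ are within Hellinger distance $C\delta$ of $\bar g$.

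Put
$$\varphi=\bar r-\sum_l\mathbb E_{\bar g}(\bar r\mid x_l)+(d-1)\mathbb E_{\bar g}\bar r,$$
where conditioning means integrating out the other coordinates. Then $\mathbb E_{\bar g}(\varphi\mid x_l)=0$ for every $l$. Since $\bar r$ has zero marginals, $\int\varphi\bar f=\|\bar r\|^2$. Moreover, $\int\varphi^2\bar g\le Q\|\bar r\|^2$ and $\|\varphi\|_\infty\le C\|r\|_\infty$.

Expand the product $\hat f_0$ around $\bar g$. The terms of order zero and one integrate to zero against $\varphi$. By Pinsker's inequality, the others have $L_1$-norm $O(\delta^2)$. So $|\int\varphi\hat f_0|\le C\delta^2\|r\|_\infty$.

Let $\pi$ be $\bar f$ or $\hat f_0$. Bernstein's moment bound and the variational formula for $\mathcal K$ give
$$\Big|\int\varphi(\hat f-\pi)\Big|\le\sqrt{2\mathcal K(\hat f,\pi)}\,\|\varphi\sqrt\pi\|+\|\varphi\|_\infty\mathcal K(\hat f,\pi).$$
The Hellinger bound gives $\|\varphi\sqrt\pi\|\le\sqrt Q\|\bar r\|+C\delta\|r\|_\infty$. Combining these estimates with (21),
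$$\|\bar r\|^2\le(1+o(1))\sqrt Q\,\delta\|\bar r\|+C\delta^2\|r\|_\infty .$$
As $r$ is bounded, $\|\bar r\|=O(\delta)$. Lemma 1 at arbitrarily large fixed resolutions then gives $\|r\|_\infty=o(1)$. Hence $\|\bar r\|\le(1+o(1))\sqrt Q\,\delta$.

Finally, $\|r-\bar r\|\le C\|\bar r\|/D+C_Dk^{-\beta}$ for every fixed power of two $D$. For $\beta\le1$ this follows from the definition of the seminorm. For $\beta>1$ it follows from the gradient bound of Lemma 1 at resolution $k/D$. Thus $\|r-\bar r\|=o(\delta)$, which proves (U).

*Lower bound.* Take a smooth $\varphi$ with $\|\varphi\|=1$ and zero marginals, supported in the interior of the support of $g_Q$. Put $r=(1-\varepsilon_0)u^0\sqrt{Q/n}\,\varphi$. For large $n$ we have $g_Q+r\in\mathcal F(\kappa)$, and $n\int r^2/g_Q=(1-\varepsilon_0)^2(u^0)^2$.

Let $\Lambda_\lambda$ be the likelihood ratio of an $n$-sample from $g_Q+\lambda r$ with respect to $g_Q$. Taylor's formula gives (14) with $x=x_n^0$, $\varepsilon=\varepsilon_0/2$ and remainder $O(n\delta^3)=o(u^2)$. Lemma 4 with $\ell=1$ gives (L). □

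### 4.7. Proof of Corollary 1

(a) The marginals of $f\in\Sigma(\kappa)$ are bounded by $Q$. Integrating the Taylor remainder shows that their seminorms are at most $L$. By Lemma 1, their derivatives up to order $m$ are uniformly bounded. Hence $f_0\le Q^d$ and $[f-f_0]_{\beta,I}\le C$, and Theorem 2(a) applies.

For the lower bound, use version (i) of Section 4.5 with $L-\sup_\beta[g]_{\beta,\mathbb R^d}$ in place of $L$. The resulting alternatives belong to $\Sigma(\kappa)$ for large $n$.

(b) The Taylor remainder of $g\in\mathcal G$ is $O(|x-y|^{m+1})$. So $r=f-g$ has seminorm at most $L+o(1)$ on cubes of side $O(h)$. Section 4.4 uses the seminorm only on such cubes, together with the boundedness of $f$. This gives the upper bound.

For the lower bound, build the prior with $(1-\varepsilon)L$ in place of $L$. For a small fixed $\delta$, the function $g+r$ satisfies the Hölder inequality with constant $L$ whenever $|x-y|\le\delta$. By Lemma 1, the derivatives of $r$ up to order $m$ are $O(h^{\beta-m})=o(1)$. For $|x-y|>\delta$, the Taylor remainder of $r$ is therefore $o(1)|x-y|^\beta$. Since $g$ is interior, $g+r\in\Sigma(\kappa)$ for large $n$. As $\varepsilon$ is arbitrary, the claim follows. □

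## REFERENCES

1. R. Agrawal, "Finite-Sample Concentration of the Multinomial in Relative Entropy", IEEE Trans. Inform. Theory **66**, 6297–6302 (2020).
2. M. Albert, B. Laurent, A. Marrel, and A. Meynaoui, "Adaptive Test of Independence Based on HSIC Measures", Ann. Statist. **50**, 858–879 (2022).
3. T. B. Berrett, I. Kontoyiannis, and R. J. Samworth, "Optimal Rates for Independence Testing via U-Statistic Permutation Tests", Ann. Statist. **49**, 2457–2490 (2021).
4. J. Chhor and A. Carpentier, "Local Goodness-of-Fit Testing for Hölder-Continuous Densities: Minimax Rates", arXiv:2109.04346.
5. I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal Testing of Discrete Distributions with High Probability", in *Proc. 53rd ACM STOC* (2021).
6. M. S. Ermakov, "Minimax Detection of a Signal in a Gaussian White Noise", Theory Probab. Appl. **35**, 667–679 (1990).
7. M. S. Ermakov, "Asymptotically Minimax Criteria for Testing Complex Nonparametric Hypotheses", Problems Inform. Transmission **32**, 184–196 (1996).
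8. M. S. Ermakov, "Nonparametric Signal Detection with Small Values of Type I and Type II Error Probabilities", arXiv:2206.14511.
9. W. Hoeffding, "Asymptotically Optimal Tests for Multinomial Distributions", Ann. Math. Statist. **36**, 369–401 (1965).
10. Yu. I. Ingster, "Asymptotically Minimax Testing of the Hypothesis of Independence", J. Soviet Math. **44**, 466–476 (1989).
11. Yu. I. Ingster, "Minimax Testing of the Hypothesis of Independence for Ellipsoids in $l_p$", J. Math. Sci. **81**, 2406–2420 (1996).
12. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models* (Springer, New York, 2003).
13. P. Ji and M. Nussbaum, "Sharp Minimax Adaptation over Sobolev Ellipsoids in Nonparametric Testing", Electron. J. Statist. **11**, 4515–4562 (2017).
14. I. Kim, "High-Confidence Minimax Testing with Prescribed Errors", arXiv:2606.31593.
15. I. Kim, S. Balakrishnan, and L. Wasserman, "Minimax Optimality of Permutation Tests", Ann. Statist. **50**, 225–251 (2022).
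16. O. V. Lepski and A. B. Tsybakov, "Asymptotically Exact Nonparametric Hypothesis Testing in Sup-Norm and at a Fixed Point", Probab. Theory Rel. Fields **117**, 17–48 (2000).
17. T. Li and M. Yuan, "On the Optimality of Gaussian Kernel Based Nonparametric Tests against Smooth Alternatives", J. Mach. Learn. Res. **25**, 1–62 (2024).
18. V. G. Spokoiny, "Adaptive Hypothesis Testing Using Wavelets", Ann. Statist. **24**, 2477–2498 (1996).
19. A. F. Yodé, "Adaptive Minimax Test of Independence", Math. Methods Statist. **20**, 246–268 (2011).
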